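# Global optimality conditions for nonlinear systems with insufficient data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-affine evolution systems with a convex cost, whose initial state is only known to lie in a convex set. We assume a compact Gelfand triple, bounded convex constraints, and a nonlinearity with Lipschitz derivative that is no stronger than that of the two-dimensional Navier–Stokes equations. We prove that the cost, as a function of the initial state and the control, becomes convex when a compact quadratic form is added. This yields a necessary and sufficient condition for global optimality, with no smallness assumption. If the cost is strongly convex in the control and the initial state, the condition consists of the minimum principle and one inequality in finitely many variables. For semilinear heat equations in dimension at most four, with Lipschitz state cost, we find the sharp order of the number of variables.

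## 1. Introduction

Lions [13] called a control system whose initial state is only known to belong to a set $C$ a system with insufficient data. He characterised its optimal processes for linear dynamics and quadratic cost. Papageorgiou [14, Theorem 3.1] (see also [15]) stated that, for strongly monotone nonlinear dynamics and convex cost, the adjoint equation and two minimum principles remain necessary and sufficient.

That statement has two defects. Its hypotheses require an integrably bounded set of controls to have an interior point in $L^2$. This is impossible for a nonzero control space, since a control can be moved out of the set by changing it on a set of arbitrarily small measure. If either requirement is dropped, sufficiency is false (Section 4). We determine what must be added to the minimum principle to obtain a true equivalence.

Necessary conditions are now available in great generality [7, 11], and there are second order conditions for local optimality with unknown initial state [4]. Less is known about global optimality. Ahmad Ali, Deckelnick and Hinze [1] proved sufficiency for semilinear elliptic problems when the adjoint state is small. Without smallness, solutions need not be unique [6], and extremals can have large Morse index [8]. Convex duality [19] characterises optimality through an infinite-dimensional family of verification functions, and the search method of [10] gives approximate solutions. Closest in spirit are Fursikov's study [9] of Navier–Stokes problems without control constraints, and Chebotarev's result [5] that the solution set of a stationary flow problem is, under suitable conditions, homeomorphic to a finite-dimensional compact set.

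Under the hypotheses of Section 2 we construct one compact operator $D$, acting on pairs $v=(x_0,u)$, such that the cost plus $\frac12|Dv-\xi|^2$ is convex on the whole admissible set, for every $\xi$. A pair $v$ satisfies the minimum principle exactly when it solves this convex problem with $\xi=Dv$. It is optimal exactly when, in addition, $Dv$ minimises the value of the convex problem. For strongly convex costs $D$ has finite rank. Extremals, local solutions and global solutions then correspond to the critical points, local minima and global minima of one $C^{1,1}$ function on $\mathbb R^N$.

Compared with [14], we drop monotonicity, linear growth, dissipativity and both interiority assumptions. We add a compact embedding, a Hilbert control space, growth and Lipschitz conditions on derivatives, and boundedness of $C$, which can be removed by truncation. Section 4 shows that the Lipschitz condition on the nonlinearity cannot be omitted. It also treats Lions' tracking cost, which has no term in the initial state.

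Eliminating the convex directions of a functional is a classical device (Amann [2], and Vavasis [18] for quadratic programs), and our value function is a form of Toland's dual [17]. The new point is that a single compact $D$ exists, even for critical nonlinearities and costs that are merely convex. The proof uses collective compactness in the sense of Anselone [3].

## 2. Preliminaries

Let $T=[0,b]$, and let $X,H,Y$ be real separable Hilbert spaces, with $X$ densely and compactly embedded in $H$. The norms of $X\subseteq H\subseteq X^*$ are $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$. We write $(\cdot,\cdot)$ for inner products and $\langle\cdot,\cdot\rangle$ for duality. The space
$$W=\{x\in L^2(X):\dot x\in L^2(X^*)\}$$
embeds continuously in $C(T,H)$ and compactly in $L^2(H)$ [16]. We fix a seminorm $[\,\cdot\,]$ on $X$ with
$$[h]^2\le\|h\|\,|h|.$$
Then $\|[h]\|_{L^4}\lesssim\|h\|_W$. Here $\lesssim$ denotes an inequality up to a constant depending on the data and on the bounded set under discussion.

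The problem is
$$(*)\qquad\left\{\begin{array}{l}\text{minimise } J(x,u)=g(x(0))+\int_0^bL(t,x(t),u(t))\,dt\\[2pt] \text{subject to } \dot x+A(t,x)=B(t,x)u\ \text{ a.e.},\\[2pt] x(0)\in C,\quad u(t)\in U(t)\ \text{ a.e.}\end{array}\right.$$
In [14], $g=0$. Below $\theta,M>0$ and $\alpha,\beta\ge0$ are constants. Conditions involving $\rho$ are required for every $\rho>0$, with some constant $\kappa_\rho$.

**H(A):** $A:T\times X\to X^*$ satisfies:

1. $A$ is measurable in $t$ and Fréchet differentiable in $x$, and $A(\cdot,0)\in L^2(X^*)$;
2. $A_0(t)=A_x(t,0)$ has norm at most $M$, and $\langle A_0(t)h,h\rangle\ge\theta\|h\|^2-M|h|^2$;
3. $\langle A(t,x),x\rangle\ge\theta\|x\|^2-a(t)(1+|x|^2)$, with $a\in L^1$;
4. $\|A_x(t,x)h-A_x(t,y)h\|_*\le\kappa_\rho[x-y][h]$ for $|x|,|y|\le\rho$.

**H(B):** $B:T\times H\to\mathcal L(Y,X^*)$ satisfies:

1. $B(t,x)u$ is measurable in $t$, and $\|B(t,x)\|\le M(1+|x|)$;
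2. $B(t,\cdot)$ is Fréchet differentiable, and on $\{|x|\le\rho\}$ its derivative is bounded by $\kappa_\rho$ and $\kappa_\rho$-Lipschitz.

**H(L):** $L:T\times H\times Y\to\mathbb R$ and $g:H\to\mathbb R$ satisfy:

1. $L$ is measurable in $t$, and $L(\cdot,0,0)\in L^1$;
2. $L(t,x,u)-\frac\alpha2\|u\|^2$ is convex and $C^1$ in $(x,u)$, and $g(x)-\frac\beta2|x|^2$ is convex and $C^1$;
3. $|L_x|+\|L_u\|\le a_\rho(t)+\kappa_\rho\|u\|$ for $|x|\le\rho$, with $a_\rho\in L^2$.

**H(U):** $U$ has measurable graph and nonempty closed convex values in $Y$, and $t\mapsto\sup\{\|u\|:u\in U(t)\}$ belongs to $L^2$.

**H(C):** $C\subseteq H$ is nonempty, closed, convex and bounded.

Let $S_U^2$ be the set of measurable selections of $U$, and put
$$V=H\times L^2(Y),\qquad\mathcal V=C\times S_U^2,\qquad Q(h_0,w)=\beta|h_0|^2+\alpha\|w\|_{L^2(Y)}^2 .$$
The set $\mathcal V$ is nonempty, closed, convex and bounded. We often omit the argument $t$.

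We begin with linear equations. Let $\mathcal E_r$ consist of the strongly measurable families $E(t)\in\mathcal L(X,X^*)$ such that
$$\|E(t)h\|_*\le m_1(t)[h]+m_2(t)|h|$$
for some $m_1,m_2\ge0$ with $\|m_1\|_{L^4},\|m_2\|_{L^2}\le r$. Put $\Lambda_Eh=(\dot h+A_0h+Eh,\ h(0))$.

**Lemma 2.1.** *Fix $r>0$.*

(i) *The maps $\Lambda_E:W\to L^2(X^*)\times H$, $E\in\mathcal E_r$, are isomorphisms with uniformly bounded inverses.*

(ii) *If $E_n\in\mathcal E_r$ and $\Lambda_{E_n}h_n\rightharpoonup0$, then $h_n\to0$ in $L^2(H)$.*

(iii) *The set $\{(\Lambda_E^*)^{-1}k:E\in\mathcal E_r,\ \|k\|_{L^2(H)}\le r\}$ is relatively compact in $L^2(X)\times H$.*

PROOF: (i) Young's inequality gives
$$(m_1[h]+m_2|h|)\|h\|\le\tfrac\theta2\|h\|^2+c_\theta(m_1^4+m_2^2)|h|^2.\tag{2.1}$$
Testing the equation with $h$ and using Gronwall's lemma, we bound $h$ in $C(T,H)\cap L^2(X)$ by a multiple of $\|\Lambda_Eh\|$. The equation then bounds $\dot h$. The map $\Lambda_0$ is an isomorphism by Lions' theorem on linear parabolic equations [12, Chapter III]. The method of continuity, applied to $sE$ for $0\le s\le1$, finishes the proof.

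(ii) It suffices to argue along subsequences. By (i) we may assume that $h_n\rightharpoonup h$ in $W$, $h_n\to h$ in $L^2(H)$, and $E_nh_n\rightharpoonup\chi$ in $L^2(X^*)$. We may also assume that the weights of $E_n$ converge weakly in $L^4$ and $L^2$ to $m_1$ and $m_2$.

Since $\int[h_n-h]^2\le\|h_n-h\|_{L^2(X)}\|h_n-h\|_{L^2(H)}\to0$, we have $E_n(h_n-h)\to0$ in $L^1(X^*)$. Hence, for $q\in L^\infty(X)$,
$$\Big|\int_0^b\langle\chi,q\rangle dt\Big|=\lim_n\Big|\int_0^b\langle E_nh,q\rangle dt\Big|\le\int_0^b(m_1[h]+m_2|h|)\|q\|\,dt .$$
By density the inequality holds for $q\in L^2(X)$. Moreover $\dot h+A_0h+\chi=0$ and $h(0)=0$. Taking $q=h1_{[0,t]}$ and using (2.1) and Gronwall's lemma, we get $h=0$.

(iii) Let $\Phi_n=(\Lambda_{E_n}^*)^{-1}k_n$ belong to the set. We may assume $\Phi_n\rightharpoonup\Phi$. The Riesz image $y_n\in L^2(X^*)\times H$ of $\Phi_n-\Phi$ tends weakly to zero. By (ii),
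$$\|\Phi_n-\Phi\|^2=\int_0^b(k_n,\Lambda_{E_n}^{-1}y_n)\,dt-\langle y_n,\Phi\rangle\to0.\qquad\square$$

For $x,x'\in W$ and $u\in L^2(Y)$, put $x_s=x+s(x'-x)$ and
$$\bar B=\int_0^1B_x(x_s)\,ds,\qquad E_{x,x',u}k=\int_0^1(A_x(x_s)-A_0)k\,ds-(\bar Bk)u .$$
When $x,x',u$ range over bounded sets, these families lie in one $\mathcal E_r$: take $m_1=\kappa_\rho([x]+[x'])$ and $m_2=\kappa_\rho\|u\|$. With $h=x'-x$ we also have, for a.e. $t$,
$$\|A(x')-A(x)-A_x(x)h\|_*\le\kappa_\rho[h]^2,\qquad\|B(x')-B(x)-B_x(x)h\|\le\kappa_\rho|h|^2.\tag{2.2}$$
We write $B_x(x,u)k$ for $(B_x(x)k)u$.

**Proposition 2.2.** *For each $v=(x_0,u)\in V$, the state equation has a unique solution $x\in W$ with $x(0)=x_0$. There is a unique $p\in L^2(X)\cap W^{1,1}(T,X^*)$ with $p(0)\in H$ such that*
$$-\dot p+A_x^*(x)p=B_x^*(x,u)p-L_x(x,u),\qquad p(b)=0.\tag{2.3}$$
*When $v$ ranges over a bounded set, $x$ stays bounded in $W$ and $p$ stays in a compact subset of $L^2(X)$.*

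PROOF: Fix $u$ and put $G(x)=(\dot x+A(x)-B(x)u,\ x(0))$. By (2.2), H(A) and H(B), the map $G:W\to L^2(X^*)\times H$ is $C^1$, with $G'(x)=\Lambda_{E_{x,x,u}}$. Its range is open by the inverse function theorem.

Testing with $x$ and using H(A)(3), H(B)(1) and Gronwall's lemma, we bound $x$ in $C(T,H)\cap L^2(X)$ in terms of $\|G(x)\|$ and $\|u\|_{L^2(Y)}$. Then (2.2), with base point $0$, bounds $\dot x$. Since
$$G(x')-G(x)=\Lambda_{E_{x,x',u}}(x'-x),$$
Lemma 2.1(i) shows that $G$ is injective and that its inverse is Lipschitz on bounded sets. The range is therefore also closed, so $G$ is bijective.

By Lemma 2.1(i) there is a unique $(p,p_0)\in L^2(X)\times H$ such that
$$\int_0^b\langle\dot h+A_x(x)h-B_x(x,u)h,p\rangle dt+(p_0,h(0))=-\int_0^b(L_x,h)\,dt\quad(h\in W).\tag{2.4}$$
The functions $\psi(t)e$, with $\psi\in C^1(T)$ and $e\in X$, span a dense subspace of $W$. Also $(A_x^*-B_x^*)p\in L^1(X^*)$. Testing with these functions shows that (2.4) is equivalent to (2.3) together with $p(0)=p_0$. The compactness assertion follows from H(L)(3) and Lemma 2.1(iii). $\square$

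For $v,v'\in\mathcal V$ with states $x,x'$, define a linear operator $S_{v,v'}:V\to W$ by
$$S_{v,v'}(h_0,w)=\Lambda_{E_{x,x',u'}}^{-1}(B(x)w,h_0).$$
These operators are uniformly bounded. Subtracting the two state equations gives
$$x'-x=S_{v,v'}(v'-v).\tag{2.5}$$

The next lemma will produce the compact operator.

**Lemma 2.3.** *Let $\mathcal G$ be a family of functions $\Gamma:V\times V\to[0,\infty)$ which are seminorms in each variable and satisfy $\Gamma(\delta,\delta')\le M_0\|\delta\|\|\delta'\|$. Suppose that $\Gamma_n(\delta_n,\delta_n')\to0$ whenever $\Gamma_n\in\mathcal G$, both sequences are bounded, and one of them tends weakly to zero. Then there is a compact self-adjoint $K\ge0$ with $\Gamma(\delta,\delta)\le(K\delta,\delta)$ for all $\Gamma\in\mathcal G$ and $\delta\in V$.*

PROOF: Let $P_k$ be the projection onto the span of the first $k$ vectors of an orthonormal basis. For every bounded sequence $\delta_k$ we have $(I-P_k)\delta_k\rightharpoonup0$. Hence there are $0=k_0<k_1<\cdots$ such that
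$$\Gamma(\delta,\delta')\le M_04^{-j}\|\delta\|\|\delta'\|$$
for all $\Gamma\in\mathcal G$, whenever $P_{k_j}\delta=0$ or $P_{k_j}\delta'=0$. Put $\Pi_j=P_{k_{j+1}}-P_{k_j}$. Since $4^{-\max(i,j)}\le2^{-i-j}$,
$$\Gamma(\delta,\delta)\le\sum_{i,j}\Gamma(\Pi_i\delta,\Pi_j\delta)\le M_0\Big(\sum_j2^{-j}\|\Pi_j\delta\|\Big)^2\le2M_0\sum_j2^{-j}\|\Pi_j\delta\|^2 .$$
Take $K=2M_0\sum_j2^{-j}\Pi_j$. $\square$

## 3. Necessary and sufficient conditions

For $v=(x_0,u)$ with state $x$, put $f(v)=J(x,u)$. We call $v$, or the triple $(x_0,x,u)$, an *extremal* if the following conditions hold.

**(a)** $x$ solves the state equation, $x(0)=x_0\in C$, and $u\in S_U^2$.

**(b)** $p$ solves the adjoint equation (2.3).

**(c)** The two minimum principles hold:
$$\big(L_u(t,x(t),u(t))-B^*(t,x(t))p(t),\,u'-u(t)\big)\ge0\quad\text{for all }u'\in U(t),\text{ a.e.},$$
$$\big(g'(x_0)-p(0),\,x_0'-x_0\big)\ge0\quad\text{for all }x_0'\in C.$$

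Given a bounded linear operator $D$ from $V$ into a Hilbert space $Z$, put
$$f_\xi(v)=f(v)+\tfrac12|Dv-\xi|^2,\qquad\varphi(\xi)=\inf_{\mathcal V}f_\xi\qquad(\xi\in Z).$$

**Theorem 3.1.** *Assume H(A), H(B), H(L), H(U) and H(C). There are a Hilbert space $Z$ and a compact linear operator $D:V\to Z$ with the following properties.*

**(I)** *Each $f_\xi$ is convex on $\mathcal V$ and has a minimiser $v_\xi$ there. Its minimisers are exactly the solutions of* (a), (b), (c) *with $D^*(Dv-\xi)$ added to the pair $(g'(x_0),L_u)$ in* (c). *The function $\varphi$ is differentiable, and $\nabla\varphi(\xi)=\xi-Dv_\xi$ is $1$-Lipschitz.*

**(II)** *A point $v\in\mathcal V$ is an extremal if and only if it minimises $f_{Dv}$ on $\mathcal V$.*

**(III)** *Problem $(*)$ has a solution. A triple $(x_0,x,u)$ is a solution if and only if it satisfies* (a), (b), (c) *and*

**(d)** *$\varphi(\xi)\ge\varphi(D(x_0,u))$ for every $\xi$ in the compact convex set $D\mathcal V$.*

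**(IV)** *Suppose that $\alpha>0$, and that either $\beta>0$ or $C$ is finite-dimensional. Then we can take $Z=\mathbb R^N$, with $v_\xi$ unique and Lipschitz in $\xi$. The operator $D$ maps the extremals bijectively onto the critical points of $\varphi$, with inverse $\xi\mapsto v_\xi$. Global solutions correspond to global minimisers of $\varphi$, and local solutions in the norm of $V$ correspond to local minimisers.*

PROOF: *Step 1: the increment of the cost.* Let $v,v'\in\mathcal V$, $\delta=v'-v=(h_0,w)$ and $h=x'-x$, and let $p$ be the adjoint state of $v$. Then
$$\dot h+A_x(x)h-B_x(x,u)h=B(x)w-R,$$
where
$$R=\big(A(x')-A(x)-A_x(x)h\big)-\big(B(x')-B(x)-B_x(x)h\big)u-(\bar Bh)w .$$
Put $\nabla f(v)=(g'(x_0)-p(0),\ L_u-B^*(x)p)$. Using $h$ in (2.4), we obtain
$$f(v')-f(v)=(\nabla f(v),\delta)+R_J+\int_0^b\langle R,p\rangle dt,\tag{3.1}$$
where, by H(L)(2),
$$R_J=J(x',u')-J(x,u)-J'(x,u)(h,w)\ge\tfrac12Q(\delta).$$

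By H(L) and dominated convergence, $J$ is $C^1$ on $C(T,H)\times L^2(Y)$. So (2.5) gives $R_J=o(\|\delta\|)$. By (2.2) and (2.5), $\|R\|_{L^2(X^*)}\lesssim\|\delta\|^2$. Thus $\nabla f$ is the derivative of $f$ relative to $\mathcal V$.

Condition (c) is equivalent to
$$(\nabla f(v),v'-v)\ge0\quad\text{for all }v'\in\mathcal V.\tag{3.2}$$
One direction follows by integration. For the other, vary $x_0$ and $u$ separately. There are measurable selections $u_k$ of $U$ whose values are dense in $U(t)$ a.e. [20]. Replacing $u$ by $u_k$ on an arbitrary measurable set gives the first inequality in (c) for $u'=u_k(t)$, and hence for all $u'\in U(t)$. The same argument applies to $\nabla f_\xi(v)=\nabla f(v)+D^*(Dv-\xi)$.

*Step 2: a compact bound for the remainder.* We claim that there is a compact self-adjoint $K\ge0$ such that
$$\Big|\int_0^b\langle R,p\rangle dt\Big|\le(K\delta,\delta)\quad\text{for all }v,v'\in\mathcal V.\tag{3.3}$$
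Let $\rho$ bound all admissible states in $C(T,H)$. For $\delta_1,\delta_2\in V$ with control components $w_1,w_2$, put $h_i=S_{v,v'}\delta_i$ and
$$\Gamma_{v,v'}(\delta_1,\delta_2)=\kappa_\rho\int_0^b\|p\|\big([h_1][h_2]+\|u\||h_1||h_2|\big)dt+\Big|\int_0^b\langle(\bar Bh_1)w_2,p\rangle dt\Big|.$$
By (2.2) and (2.5), the left side of (3.3) is at most $\Gamma_{v,v'}(\delta,\delta)$. The expression is a seminorm in each of $\delta_1$, $\delta_2$ and $p$. Hölder's inequality gives
$$\Gamma_{v,v'}(\delta_1,\delta_2)\lesssim\|p\|_{L^2(X)}\|\delta_1\|\|\delta_2\|,\tag{3.4}$$
and this holds with any element of $L^2(X)$ in place of $p$.

We check the sequential hypothesis of Lemma 2.3. Take $v_n,v_n'\in\mathcal V$ and bounded sequences $\delta_{1,n},\delta_{2,n}$, with $\delta_{i,n}\rightharpoonup0$ for one index $i$. Passing to a subsequence, we may assume that $x_n$, $x_n'$ and $h_{1,n}$ converge in $L^2(H)$. By Proposition 2.2 we may assume that $p_n$ converges in $L^2(X)$. By (3.4) and density, it is then enough to prove convergence to zero with $p_n$ replaced by a fixed $q\in L^\infty(X)$.

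By H(B)(2), $B^*(x_n)q$ converges in $L^2(Y)$ for every such $q$. Hence $B(x_n)w_{i,n}\rightharpoonup0$ in $L^2(X^*)$. Lemma 2.1(ii) gives $h_{i,n}\to0$ in $L^2(H)$, and therefore $[h_{i,n}]\to0$ in $L^2$. Since both $h_{1,n}$ and $h_{2,n}$ are bounded in $W$, the first integral tends to zero.

If $i=1$, the second integral is $\lesssim\|h_{1,n}\|_{L^2(H)}\to0$. Let $i=2$. We have
$$\|\bar B_nh_{1,n}-\bar B_kh_{1,k}\|\lesssim|h_{1,n}-h_{1,k}|+|x_n-x_k|+|x_n'-x_k'|\quad\text{a.e.}$$
So $(\bar B_nh_{1,n})^*q$ converges strongly in $L^2(Y)$, while $w_{2,n}\rightharpoonup0$. The second integral again tends to zero, and Lemma 2.3 gives (3.3).

*Step 3: the operator $D$.* We choose $D$ so that
$$4(K\delta,\delta)\le Q(\delta)+|D\delta|^2\qquad(\delta\in\mathcal V-\mathcal V).\tag{3.5}$$
In general $D=2K^{1/2}$ will do.

If $\alpha,\beta>0$, then $Q$ defines an equivalent inner product on $V$. The spectral theorem gives $4(K\delta,\delta)=\sum_js_jQ(\delta,\epsilon_j)^2$, with a $Q$-orthonormal system $(\epsilon_j)$ and $s_j\to0$. Take
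$$D\delta=\big(\sqrt{s_j}\,Q(\delta,\epsilon_j)\big)_{s_j>1}.\tag{3.6}$$
Its rank $N$ is finite. It is at most the codimension of any subspace on which $4(K\delta,\delta)\le Q(\delta)$.

If $\alpha>0=\beta$ and $C$ is finite-dimensional, perform this construction with $\beta=1$. Then append to $D\delta$ the projection of $h_0$ onto the span of $C-C$. In both cases of (IV) we obtain
$$Q(\delta)+|D\delta|^2\gtrsim\|\delta\|^2\qquad(\delta\in\mathcal V-\mathcal V).\tag{3.7}$$

*Step 4: proof of* (I). From (3.1), (3.3) and (3.5),
$$f_\xi(v')\ge f_\xi(v)+(\nabla f_\xi(v),\delta)+\tfrac14\big(Q(\delta)+|D\delta|^2\big).\tag{3.8}$$
So $f_\xi$ is convex and continuous on the weakly compact set $\mathcal V$. It attains its minimum, and its minimisers are characterised by (3.2) with $f_\xi$ in place of $f$. By Step 1, this is the stated form of (c).

Apply (3.8) at $v_\xi$ and at $v_\eta$, and add. With $\delta=v_\eta-v_\xi$ this gives
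$$Q(\delta)+|D\delta|^2\le2(\eta-\xi,D\delta).\tag{3.9}$$
In particular $|\eta-\xi-D\delta|\le|\eta-\xi|$. So $\xi-Dv_\xi$ does not depend on the choice of minimiser, and is $1$-Lipschitz. Moreover,
$$\varphi(\eta)\le f_\eta(v_\xi)=\varphi(\xi)+(\xi-Dv_\xi,\eta-\xi)+\tfrac12|\eta-\xi|^2 .$$
Together with the same inequality for $\xi$ and $\eta$ exchanged, this shows that $\nabla\varphi(\xi)=\xi-Dv_\xi$.

*Step 5: proof of* (II)–(IV). Since $\nabla f_{Dv}(v)=\nabla f(v)$, (II) follows from (I).

We have $\varphi\ge\inf_{\mathcal V}f$ and $\varphi(Dv)\le f(v)$. Hence
$$\inf_Z\varphi=\min_{D\mathcal V}\varphi=\inf_{\mathcal V}f .$$
If $\xi$ minimises $\varphi$, then $v_\xi$ solves $(*)$. Every solution satisfies (3.2), so it is an extremal. For an extremal, (II) gives $f(v)=\varphi(Dv)$, so it is optimal exactly when (d) holds. This proves (III).

In case (IV), uniqueness and Lipschitz continuity of $v_\xi$ follow from (3.7) and (3.9). If $v$ is an extremal, then $v=v_{Dv}$ and $\nabla\varphi(Dv)=0$. If $\nabla\varphi(\xi)=0$, then $\xi=Dv_\xi$, and $v_\xi$ is an extremal by (II). Global minimisers correspond by (III).

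If $v$ is a local solution, it is an extremal, and $\varphi(\xi)\ge f(v_\xi)\ge f(v)=\varphi(Dv)$ for $\xi$ near $Dv$. If $\xi$ is a local minimiser of $\varphi$, then $f(v')\ge\varphi(Dv')\ge\varphi(\xi)=f(v_\xi)$ for $v'\in\mathcal V$ near $v_\xi$. $\square$

REMARK 3.2. The identity $\inf\varphi=\inf f$ holds for every $D$. What gives (d) its content is that each value of $\varphi$ is determined by first order conditions, and that $\xi$ ranges over a compact set, which is finite-dimensional in case (IV). If $\xi_1,\dots,\xi_m$ is a $\sqrt{2\varepsilon}$-net of $D\mathcal V$, then $\min_i\varphi(\xi_i)$ lies between $\min f$ and $\min f+\varepsilon$.

REMARK 3.3. With (c) read as (3.2), the proof uses only that $\mathcal V$ is closed, convex and bounded. If $C$ or $S_U^2$ is unbounded, the theorem therefore applies to $\mathcal V\cap\{\|v'\|\le r\}$. A point $v$ is optimal if and only if it passes the resulting test for every $r>\|v\|$. One sufficiently large $r$ is enough when $\{v'\in\mathcal V:f(v')\le f(v)\}$ is bounded.

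## 4. Examples

Theorem 3.1 applies to the Navier–Stokes equations on a bounded planar domain with no-slip boundary condition, at any positive viscosity. Take the usual solenoidal spaces $X,H$, and let $[h]$ be a small multiple of $\|h\|_{L^4}$. Then $[h]^2\le\|h\||h|$ is Ladyzhenskaya's inequality. Hypothesis H(A) follows from $\langle(x\cdot\nabla)x,x\rangle=0$ and $\|(x\cdot\nabla)h\|_*\lesssim[x][h]$; see [16].

We now study the rank of $D$ for a semilinear heat equation. Let $\Omega\subset\mathbb R^n$, $n\le4$, be a bounded smooth domain, and let $b\ge1$. Take $H=Y=L^2(\Omega)$ and $X=H_0^1(\Omega)$, with $\|h\|=|\nabla h|$. Consider
$$x_t-\Delta x+\sigma(x)=u,\qquad x|_{\partial\Omega}=0,\tag{4.1}$$
where $\sigma\in C^2(\mathbb R)$, $\sigma(0)=0$, $0\le\sigma'\le1$ and $|\sigma''|\le1$. Since $X\subset L^4$, Hölder's inequality gives H(A), with $[h]$ a small multiple of $\|h\|_{L^{8/3}}$. We assume H(U) and H(C) throughout.

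Let $(\lambda_k,e_k)$ be the Dirichlet eigenpairs of $-\Delta$, and write $\|\cdot\|_2$ for the norm of $L^2(H)$. For $\delta=(h_0,w)$, let $y=S_0\delta$ solve $y_t-\Delta y=w$, $y(0)=h_0$. Split it as $y=y^0+y^1$, with $y^0=S_0(h_0,0)$ and $y^1=S_0(0,w)$. The operator $S_0:V\to L^2(H)$ is compact.

For $\delta=v'-v$, the difference $h=x'-x$ solves $h_t-\Delta h+ch=w$ with $0\le c\le1$. Thus $k=h-y$ satisfies $k(0)=0$ and
$$k_t-\Delta k+ck=-cy,\qquad k_t-\Delta k=-ch .$$
Testing these equations with $k$ gives
$$\|h\|_2\le(1+\lambda_1^{-1})\|y\|_2,\qquad\|y\|_2\le(1+\lambda_1^{-1})\|h\|_2,\qquad|k(t)|\le\int_0^t|y|\,ds.\tag{4.2}$$
The remainder in (3.1) satisfies $|R|\le h^2/2$ pointwise.

First consider the cost
$$J=\frac\beta2|x_0|^2+\int_0^b\!\!\int_\Omega\Big(\ell(t,z,x)+d(t,z)u+\frac\alpha2u^2\Big)dz\,dt .\tag{4.3}$$
Here $d\in L^2(H)$, and $\ell$ is measurable in $(t,z)$ and convex and $C^1$ in $x$, with $\ell(\cdot,\cdot,0)\in L^1$ and $|\ell_x|\le1$.

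**Theorem 4.1.** *There are $c_1,c_2,\varepsilon_0>0$, depending only on $\Omega$, such that the following holds for* (4.1), (4.3), *with*
$$N_*=\beta^{-n/2}+b\,\alpha^{-(n+2)/4}.$$

(i) *If $0<\alpha,\beta\le1$, Theorem 3.1 holds with $N\le c_2N_*$.*

(ii) *There are $\sigma,\ell,d,U,C$, independent of $\alpha$ and $\beta$, such that for $0<\alpha,\beta\le\varepsilon_0$ every operator $D$ with property* (II) *has rank at least $c_1N_*$. For the same data, with $\beta=0$ and any $\alpha\ge0$, no operator of finite rank has property* (II).

PROOF: (i) Let $\zeta\in H^1_0(\Omega)$ solve $-\Delta\zeta=1$. The comparison principle gives $|p|\le\zeta$ for every adjoint state. By (4.2), inequality (3.3) holds with
$$4K=\gamma_0S_0^*S_0,\qquad\gamma_0=2\|\zeta\|_\infty(1+\lambda_1^{-1})^2 .$$
We have $\|y^0\|_2^2\le\sum_k(h_0,e_k)^2/(2\lambda_k)$.

Put $\omega_j=(j-\frac12)\pi/b$ for $j\ge1$. Let $y_{jk}$ be the coefficients of $y^1$ in the orthonormal basis $\sqrt{2/b}\,\sin(\omega_jt)e_k$. The function $y_k=(y^1,e_k)$ vanishes at $0$, so
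$$\|w\|_2^2=\sum_k\int_0^b(\dot y_k+\lambda_ky_k)^2dt\ge\sum_k\int_0^b(\dot y_k^2+\lambda_k^2y_k^2)\,dt=\sum_{j,k}(\omega_j^2+\lambda_k^2)y_{jk}^2 .$$
Since $\|y\|_2^2\le2\|y^0\|_2^2+2\|y^1\|_2^2$, we have $\gamma_0\|S_0\delta\|_2^2\le Q(\delta)$ on the subspace defined by
$$(h_0,e_k)=0\ \text{ if }\lambda_k<\gamma_0/\beta,\qquad y_{jk}=0\ \text{ if }\omega_j^2+\lambda_k^2<2\gamma_0/\alpha.\tag{4.4}$$
By Weyl's bound $\#\{k:\lambda_k<\lambda\}\lesssim\lambda^{n/2}$, its codimension is at most $c_2N_*$. Now use (3.6).

(ii) All constants in this part depend only on $\Omega$. Put
$$\sigma(s)=\frac s2+\log\cosh\frac s2,\qquad q(t)=\int_0^{b-t}e^{-s/2}e^{s\Delta}1\,ds .$$
Take $d=-q$, let $U(t)$ be the closed unit ball, and let
$$C=\{x_0:|x_0|\le1,\ (q(0),x_0)\ge0\}.$$
Take $\ell=x+\frac\mu2x^2$. The present theorem uses $\mu=0$, and the next one uses small $\mu>0$.

At $v=0$ the state is $0$, the adjoint state is $-q$, and $\nabla f(0)=(q(0),0)$. So $0$ is an extremal.

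Let $\delta=(h_0,w)$ satisfy $(q(0),h_0)=0$ and $w\in L^\infty(H)$. Then $s\delta\in\mathcal V$ for small $s>0$. By Step 1 of the preceding proof and Lemma 2.1(i), its state is $s\tilde y+O(s^2)$ in $W$, where
$$\tilde y_t-\Delta\tilde y+\tilde y/2=w,\qquad\tilde y(0)=h_0 .$$
Here $R=\log\cosh(x/2)$, so (3.1) gives
$$\lim_{s\downarrow0}\frac{2(f(s\delta)-f(0))}{s^2}=I(\delta):=Q(\delta)+\mu\|\tilde y\|_2^2-\frac14\int_0^b\!\!\int_\Omega q\tilde y^2\,dz\,dt .$$
Suppose that $I$ is negative definite on a finite-dimensional subspace $F\subset H\times L^\infty(H)$. By (II), no nonzero $\delta\in F$ can satisfy both $D\delta=0$ and $(q(0),h_0)=0$. Hence
$$\operatorname{rank}D\ge\dim F-1.\tag{4.5}$$

We construct two such subspaces. Fix a closed cube $\Omega'\subset\Omega$. Then $q\ge0$ everywhere, and $q\ge q_0>0$ on $[0,b-\frac12]\times\Omega'$. Let $r>0$ be small.

For the first subspace take $\mu=0$, and fix a nonzero $\chi\in C_c^\infty((0,1)^{n+1})$. Let $\tilde y$ range over the span of translates of $\chi(t/r^2,z/r)$ with disjoint supports in $(0,b-\frac12)\times\Omega'$. There is room for $\gtrsim br^{-n-2}$ translates. Here $h_0=0$ and $\|w\|_2\lesssim r^{-2}\|\tilde y\|_2$. So $I$ is negative definite when $r$ is a sufficiently large multiple of $\alpha^{1/4}$. This gives $\dim F\gtrsim b\alpha^{-(n+2)/4}$.

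For the second take $w=0$, and fix a nonzero $\chi\in C_c^\infty((0,1)^n)$. Let $h_0$ range over the span of $\gtrsim r^{-n}$ translates of $(\partial_1\chi)(z/r)$ with disjoint supports in $\Omega'$. Then $\|h_0\|\lesssim|h_0|/r$ and $\|h_0\|_*\lesssim r|h_0|$. Expansion in eigenfunctions gives
$$|\tilde y(t)-h_0|^2\lesssim tr^{-2}|h_0|^2,\qquad\|\tilde y\|_2^2\lesssim r^2|h_0|^2 .$$
Thus $\|\tilde y(t)\|_{L^2(\Omega')}\ge|h_0|/2$ for $t$ up to a small multiple of $r^2$. For some $c_3,c_4>0$ it follows that
$$I(\delta)\le(\beta+c_3\mu r^2-c_4r^2)|h_0|^2 .$$
Let $\mu\le c_4/(2c_3)$. If $\beta>0$, take $r$ to be a sufficiently large multiple of $\sqrt\beta$. This gives $\dim F\gtrsim\beta^{-n/2}$. If $\beta=0$, every small $r$ is allowed, and $\dim F$ is unbounded. Both assertions now follow from (4.5). $\square$

For $\beta=0$, the data in (ii) satisfy all the hypotheses of [14, Theorem 3.1] except the impossible requirement on $S_U^2$. Since $D=0$ fails (II), there is an extremal which is not optimal. The same extremal serves if $U(t)=Y$.

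We turn to the tracking cost, which has no term in the initial state:
$$J=\frac\mu2\|x-x_d\|_2^2+\frac\alpha2\|u-u_d\|_2^2,\qquad\mu,\alpha>0,\quad x_d\in L^\infty(H),\quad u_d\in L^2(H).\tag{4.6}$$
Parts (I)–(III) of Theorem 3.1 apply with a compact $D$. Whether finite rank is enough for (II) depends on the shape of $C$.

**Theorem 4.2.** *Consider* (4.1), (4.6) *with $n\le3$.*

(i) *If $C$ is a closed ball of positive radius, there is an operator $D$ of finite rank such that every extremal $v$ is the unique minimiser of $f_{Dv}$ on $\mathcal V$. Consequently* (II) *and* (III) *hold with $Z=\mathbb R^N$, and $D$ is injective on the extremals.*

(ii) *There are data, with $C$ a half-ball, for which no operator of finite rank has property* (II).

We do not assert property (I) for the operator in (i).

PROOF: For (ii), use the preceding example with $\beta=0$, small $\mu>0$, $x_d=-1/\mu$ and $u_d=q/\alpha$.

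For (i), put $\mathcal A=-\Delta$ and fix $n/4<\gamma<\gamma'<1$. The domain of $\mathcal A^\gamma$ embeds in $L^\infty(\Omega)$. States and adjoint states are uniformly bounded in $C(T,H)$, so
$$-\dot p+\mathcal Ap=-\sigma'(x)p-\mu(x-x_d)$$
is uniformly bounded in $L^\infty(H)$. Duhamel's formula gives $|\mathcal A^{\gamma'}p(t)|\lesssim1$, and then the equation gives $|\mathcal A^{\gamma'-1}\dot p(t)|\lesssim1$. Interpolating separately for $p(0)$ and $p(t)-p(0)$, we obtain
$$\|p(t)\|_\infty\lesssim|p(0)|^{1-\gamma/\gamma'}+t^{\gamma'-\gamma}.$$
Choose $\eta>0$ and $\tau\in(0,b)$ so that $\|p(t)\|_\infty\le\mu/2$ whenever $|p(0)|\le\eta$ and $t\le\tau$.

Let $v$ be an extremal and $v'\in\mathcal V$. By (3.1) and (c),
$$f(v')-f(v)\ge(-p(0),h_0)+\frac\alpha2\|w\|_2^2+\frac12\int_0^b(\mu-\|p(t)\|_\infty)|h|^2dt,\tag{4.7}$$
and the first term on the right is nonnegative. The constants and operators below do not depend on $v$ or $v'$.

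*Case 1: $|p(0)|>\eta$.* Let $r$ be the radius of $C$. Since $x_0$ maximises $(p(0),\cdot)$ on $C$, we have $(-p(0),h_0)\ge\eta|h_0|^2/(2r)$. Put $Q_1(\delta)=\eta|h_0|^2/r+\alpha\|w\|_2^2$. By (4.2), the right side of (4.7) is at least $\frac12Q_1(\delta)-M_1\|S_0\delta\|_2^2$, for some constant $M_1$. Construction (3.6) gives an operator $D_1$ of finite rank with
$$f(v')-f(v)+\tfrac12|D_1\delta|^2\ge\tfrac14Q_1(\delta).$$

*Case 2: $|p(0)|\le\eta$.* Write $\|\cdot\|_{2,s}$ for the norm of $L^2(s,b;H)$. For some constant $M_2$, the right side of (4.7) is at least
$$\frac\alpha2\|w\|_2^2+\frac\mu4\|h\|_2^2-M_2\|h\|_{2,\tau}^2 .$$
For $0<s<\tau$, the last inequality in (4.2) gives
$$\|h\|_{2,\tau}\le\sqrt{bs}\,\|y\|_2+(1+b)\big(\|y^0\|_{2,s}+\|y^1\|_2\big).$$
If $P_m$ is the projection onto the span of $e_1,\dots,e_m$, then
$$\|y^0\|_{2,s}\le\sqrt b\,|P_mh_0|+e^{-\lambda_ms}\|y^0\|_2 .$$
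By (4.2), $\|y\|_2+\|y^0\|_2\lesssim\|h\|_2+\|w\|_2$. The compact map $w\mapsto y^1$ is a norm limit of operators of finite rank.

Given $\varepsilon>0$, choose first $s$, then $m$ and the approximation of $w\mapsto y^1$. We obtain an operator $D_\varepsilon$ of finite rank with
$$\|h\|_{2,\tau}\le\varepsilon(\|h\|_2+\|w\|_2)+|D_\varepsilon\delta| .$$
For small $\varepsilon$, a multiple $D_2$ of $D_\varepsilon$ therefore satisfies
$$f(v')-f(v)+\tfrac12|D_2\delta|^2\ge\frac\alpha4\|w\|_2^2+\frac\mu8\|h\|_2^2 .$$

Take $D=(D_1,D_2)$. In both cases $f_{Dv}(v')>f(v)$ for $v'\ne v$. Conversely, a minimiser $v$ of $f_{Dv}$ satisfies (3.2). This proves (II). A solution of $(*)$ exists by Theorem 3.1, and the criterion in (III) follows from $\inf_{D\mathcal V}\varphi=\min f$, as in Step 5. $\square$

REMARK 4.3. Hypothesis H(A)(4) cannot be replaced by smoothness and strong monotonicity, even when $\alpha,\beta>0$. Let
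$$A(x)=-\Delta x+\eta\,\psi(\|x\|^2)e_1,\qquad\psi(s)=\frac s{1+s}.$$
For small $\eta>0$ this operator is smooth, Lipschitz and strongly monotone. Put $q_1(t)=(1-e^{-\lambda_1(b-t)})/\lambda_1$, and take
$$Bu=u,\qquad L=(x,e_1)-q_1(t)(u,e_1)+\tfrac\alpha2|u|^2,\qquad g=\tfrac\beta2|\cdot|^2 .$$
Let $U(t)$ be the closed unit ball and $C=\{x_0:|x_0|\le1,\ (x_0,e_1)\ge0\}$. Then $0$ is an extremal, with $p=-q_1e_1$ and $f(0)=0$.

For $k\ge2$ and $v=(se_k,0)$, the equation for $(x,e_1)$ gives
$$f(v)=\frac\beta2s^2-\eta\int_0^bq_1\psi(\|x\|^2)\,dt,\qquad\|x(t)\|^2\ge s^2\lambda_ke^{-2\lambda_kt}.$$
Hence
$$\limsup_{k\to\infty}\,\limsup_{s\to0}\,s^{-2}f(se_k,0)\le\tfrac12\big(\beta-\eta q_1(0)\big).$$
For every compact $D$ we have $D(e_k,0)\to0$. So (II) fails for every compact $D$ when $\beta<\eta q_1(0)$.

We end with two cases in which (d) disappears, so that (a), (b), (c) alone are necessary and sufficient.

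1. If $A(t,\cdot)$ is affine and $B$ does not depend on $x$, then $R=0$, and (I)–(III) hold with $D=0$. This is the situation of Lions, without interiority assumptions.
2. For (4.1), (4.3) with $\beta\ge\gamma_0/\lambda_1$ and $\alpha\ge2\gamma_0/\lambda_1^2$, the list of conditions (4.4) is empty, so $N=0$. There is then exactly one extremal, and it is globally optimal, however long the time interval.
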